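# A short proof of superlinear convergence for line search filter inexact secant methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the local convergence theorem of Wang, Cai and Zhu for line search filter inexact secant methods. A one-step induction on the smallest error attained so far replaces the penalty function analysis of Wächter and Biegler. The hypotheses are those of the original analysis, including two conditions on the residuals that it uses outside its list of assumptions. Full steps are eventually accepted, and all six methods converge two-step Q-superlinearly, hence R-superlinearly. The three methods that produce inexact SQP steps converge Q-superlinearly when the forcing terms tend to zero. Examples show that neither residual condition can be deleted and that the Q-rate does not hold for the whole family. We also include a brief proof of global convergence, assuming bounded Lipschitz derivatives and a decrease of the linearized infeasibility.

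**Keywords:** equality constraints; line search filter; secant method; second order correction; superlinear convergence.

**AMS Classification:** 49M37, 65K05, 90C30.

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ be of class $C^2$. This paper concerns the problem

$$\min f(x)\quad\text{subject to}\quad c(x)=0. \tag{1.1}$$

The filter of Fletcher and Leyffer [6] judges a trial point by comparing $f$ and $h=\|c\|$ with their values at earlier iterates. Wächter and Biegler [11, 12] developed the global and local theory of its line search form. Wang, Cai and Zhu [13] combined that framework with Fontecilla's secant methods [7] and with inexact solves in the spirit of [3].

The difficulty in the local theory is to show that the filter eventually stops rejecting full steps. The proof in [12], which [13] adapts, compares an exact penalty function with its quadratic model for three coupled penalty parameters. It also treats several consecutive steps as a single second order correction. Other analyses concern different algorithms: Ulbrich [10] puts the Lagrangian in the filter, Shen, Leyffer and Fletcher [9] add a nonmonotone filter, and Chin [4] obtains a two-step rate for another line search method.

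Our proof leaves the algorithm unchanged. It measures the error near a solution $x^*$ by

$$E(x)=2K\|x-x^*\|^2+h(x)$$

for a suitable constant $K$. A filter entry created at $x_l$ can exclude only points whose error is at least a fixed fraction of $E(x_l)$, whereas the corrected full step from $x_k$ has error $o(E(x_k))$. So if $x_k$ has the smallest error so far, a full step is taken. Then $x_{k+1}$ again has the smallest error so far, and the argument repeats.

The ingredients have precedents. Scalar functions are used to certify filter acceptance in [10, 12], and our starting index resembles the first entry into a level set in [12]. The step estimate and the Armijo calculation follow the classical arguments in [1, 5]. The lower bound in (4.5) is the quadratic growth underlying exact penalization [8]. The contribution here is the direct comparison in Lemma 4.2 and the resulting induction. No convergence result from these papers is used.

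Section 2 states the algorithm. Section 3 condenses the global analysis of [11]. Section 4, which is independent of Section 3, proves the main theorem. Section 5 gives the examples.

## 2 Algorithm

Norms are Euclidean. Write $g=\nabla f$, $A=\nabla c\in\mathbb R^{n\times m}$ and $\mathcal L(x,\lambda)=f(x)+\lambda^Tc(x)$. A subscript $k$ denotes evaluation at $x_k$. The symbol $o(a_k)$ denotes a quantity of norm at most $\epsilon_ka_k$, where $\epsilon_k\to0$.

Given a symmetric nonsingular matrix $W_k$, put

$$N_k=A_k(A_k^TA_k)^{-1},\qquad M_k=W_k^{-1}A_k(A_k^TW_k^{-1}A_k)^{-1},\qquad \Pi_k=I-N_kA_k^T.$$

Thus $\Pi_k$ is the orthogonal projector onto $\ker A_k^T$, and

$$A_k^TN_k=A_k^TM_k=I,\qquad \Pi_kW_kM_k=0. \tag{2.1}$$

The search direction is given by

$$W_k\hat u_k=-(g_k+A_k\lambda_{k+1})+r_k,\qquad u_k=P_k\hat u_k,\qquad d_k=u_k-A_k^\dagger c_k, \tag{2.2}$$

where $\|r_k\|\le\eta_kh_k$ and $0\le\eta_k\le t$. The analysis in [13] uses the following three pairs $(P_k,\lambda_{k+1})$. Each may be combined with either $A_k^\dagger\in\{N_k,M_k\}$, which gives six methods.

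| Type | $P_k$ | $\lambda_{k+1}$ | matched $A_k^\dagger$ |
|---|---|---|---|
| I | $I$ | $-M_k^Tg_k$ | $M_k$ |
| II | $I-M_kA_k^T$ | $-N_k^Tg_k$ | $M_k$ |
| III | $\Pi_k$ | $-M_k^Tg_k+M_k^TW_kM_kc_k$ | $N_k$ |

We call a method *matched* if $A_k^\dagger$ is as in the last column. For these methods, $r_k=0$ gives the SQP step. The corrected trial point is

$$\hat x_k=x_k+d_k+\hat d_k,\qquad \hat d_k=-N_kc(x_k+d_k)\ \text{ or }\ -M_kc(x_k+d_k).$$

Either correction is allowed in every method.

Fix constants $\beta\in(0,\frac12)$, $\gamma_h,\gamma_f,\varsigma\in(0,1)$, $\gamma_\alpha\in(0,1]$, $\tau,\nu>0$, $s_h>1$, $s_f>2s_h$ and $0<t<\frac{1-\gamma_h}{1+\gamma_h}$. We regard the filter as a set of forbidden points. It starts as $\mathcal F_0=\{y:h(y)\ge\nu\}$ and grows by the addition of blocks

$$\mathcal G_k=\{y:\ h(y)\ge(1-\gamma_h)h_k,\ \ f(y)\ge f_k-\gamma_fh_k\}.$$

The switching condition for a step size $\alpha$ is

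$$g_k^Td_k<0\quad\text{and}\quad\alpha|g_k^Td_k|^{s_f}>\tau h_k^{s_h}. \tag{2.3}$$

A point $y\notin\mathcal F_k$ is *acceptable for $\alpha$* if (2.3) holds and

$$f(y)\le f_k+\beta\alpha g_k^Td_k, \tag{2.4}$$

or if (2.3) fails and

$$h(y)\le(1-\gamma_h)h_k\quad\text{or}\quad f(y)\le f_k-\gamma_fh_k. \tag{2.5}$$

Set $\alpha_k^{\min}=\gamma_\alpha\min\{\gamma_h,\ \gamma_fh_k/|g_k^Td_k|,\ \tau h_k^{s_h}/|g_k^Td_k|^{s_f}\}$ if $g_k^Td_k<0$, and $\alpha_k^{\min}=\gamma_\alpha\gamma_h$ otherwise.

**Algorithm A** ([13], iteration $k$).

1. Stop if $x_k$ is a KKT point. Otherwise compute $d_k$. If the system is too ill-conditioned, go to Step 4.
2. For $\alpha=1,\varsigma,\varsigma^2,\dots$, do the following until a point is selected.
   - If $\alpha<\alpha_k^{\min}$, go to Step 4.
   - If $x_k+\alpha d_k$ is acceptable for $\alpha$, select it.
   - Otherwise, if $\alpha=1$ and $\hat x_k$ is acceptable for $1$, select $\hat x_k$.
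3. Let $x_{k+1}$ be the selected point and $\alpha_k=\alpha$. Set $\mathcal F_{k+1}=\mathcal F_k$ if (2.3) holds for $\alpha_k$, and $\mathcal F_{k+1}=\mathcal F_k\cup\mathcal G_k$ otherwise. Go to Step 5.
4. (Restoration.) Find $x_{k+1}\notin\mathcal F_k$ satisfying (2.5) and $h_{k+1}<h_k$. Set $\mathcal F_{k+1}=\mathcal F_k\cup\mathcal G_k$.
5. Obtain $W_{k+1}$ by the BFGS update with the pair $u_k$ and $P_k[\nabla_x\mathcal L(x_k+u_k,\lambda_{k+1})-\nabla_x\mathcal L(x_k,\lambda_{k+1})]$.

As usual in asymptotic analysis, the stopping test is exact and we consider infinite runs. Let $\mathcal A$ be the set of iterations that add a block to the filter. The error that the residual causes in the step is

$$s_k=P_kW_k^{-1}r_k.$$

**Lemma 2.1.** Consider iterations in which $A_k,N_k,W_k$ are bounded, $s_k=O(\|r_k\|)$, and $w^TW_kw\ge\kappa\|w\|^2$ on $\ker A_k^T$ for a fixed $\kappa>0$. Then $M_k$ is bounded and there is a constant $C$ with

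$$\|w\|\le C\big(\|A_k^Tw\|+\|\Pi_kW_kw\|\big)\qquad(w\in\mathbb R^n). \tag{2.6}$$

There are vectors $p_k=O(\|\Pi_kg_k\|)$ such that

$$u_k=p_k+O(h_k),\qquad d_k=p_k+O(h_k),\qquad g_k^Tp_k\le-\kappa\|p_k\|^2. \tag{2.7}$$

Moreover,

$$c_k+A_k^Td_k=O(\eta_kh_k),\qquad \Pi_k(g_k+W_kd_k)=O(h_k). \tag{2.8}$$

The first expression in (2.8) vanishes in Types II and III. The second is $O(\eta_kh_k)$ for matched methods.

**Proof.** We omit the index $k$. Since $w=\Pi w+NA^Tw$,

$$\kappa\|\Pi w\|^2\le(\Pi w)^T(\Pi Ww-WNA^Tw),$$

which gives (2.6). By (2.1) and (2.6), $M$ is bounded.

Put $p=-W^{-1}(g-AM^Tg)$. Then $A^Tp=0$ and $\Pi Wp=-\Pi g$, so $p=O(\|\Pi g\|)$ and $g^Tp=-p^TWp$. Each $P$ fixes $p$, so

$$u=p+s-PW^{-1}A(\lambda+M^Tg).$$

The last term vanishes in Types I and II. In Type III it equals $-\Pi Mc=(N-M)c$. Hence $d=p+s-Bc$, where $B$ is bounded, $A^TB=I$, and $B=M$ for matched methods. Consequently

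$$c+A^Td=A^Ts,\qquad \Pi(g+Wd)=\Pi W(s-Bc).$$

The claims follow from (2.1), from $s=O(\eta h)$, and from $A^TP=0$ in Types II and III. $\square$

**Remark 1.** If $W_k$ is positive definite on $\ker A_k^T$, then $k\in\mathcal A$ implies $h_k>0$. For restoration this is immediate. In any other iteration, $h_k=0$ gives $d_k=p_k$, and $p_k\ne0$ because $x_k$ is not a KKT point. Then (2.3) holds for every $\alpha>0$, so $k\notin\mathcal A$. Thus, under either set of assumptions below, $h$ has a positive lower bound on each fixed filter $\mathcal F_k$.

## 3 Global convergence

Put $\chi_k=\infty$ if Step 1 passes to restoration, and $\chi_k=\|u_k\|$ otherwise.

**Assumptions G.**

- G1. The functions $f,c$ and their first derivatives are bounded and Lipschitz on a convex set containing all iterates and trial points.
- G2. There is $M_h>0$ such that Step 1 does not pass to restoration when $h_k\le M_h$.
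- G3. The matrices $W_k$ are bounded and uniformly positive definite on $\ker A_k^T$.
- G4. The matrices $A_k$ have rank $m$, with singular values bounded away from zero.
- G5. $s_k=O(\|r_k\|)$ and $\|c_k+A_k^Td_k\|\le th_k$.

The derivative bounds in G1 and the conditions in G5 are not listed in [13], but they are used there. The former belong to the analysis of [11], which [13] invokes. The latter enter Lemma 3.2 and formula (4.24) of [13]. The inequality in G5 is automatic in Types II and III.

**Theorem 3.1.** Under Assumptions G, $h_k\to0$ and $\liminf_k\chi_k=0$.

**Proof.** The acceptance rules give $h_k<\nu$ for $k\ge1$. They also ensure that, for $l\in\mathcal A$, no later pair $(h_k,f_k)$ lies in the open quadrant

$$Q_l=\big((1-\gamma_h)h_l,\infty\big)\times\big(f_l-\gamma_fh_l,\infty\big).$$

So no cluster point of the bounded sequence $(h_k,f_k)$ lies in such a $Q_l$.

*Feasibility.* A cluster point along $\mathcal A$ with positive first coordinate would lie in $Q_l$ once $(h_l,f_l)$ is close to it. Thus $h_l\to0$ along $\mathcal A$ if $\mathcal A$ is infinite. Since $g_k^Td_k$ is bounded, (2.3) and (2.4) give $b>0$ with

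$$f_k-f_{k+1}\ge bh_k^{s_h}\qquad(k\notin\mathcal A).$$

Suppose that a subsequence of $(h_k,f_k)$ tends to $(\bar h,\bar f)$ with $\bar h>0$. For large $k$ in it, $k\notin\mathcal A$ and $f_{k+1}<\bar f$. The objective returns arbitrarily close to $\bar f$ and can increase only in iterations from $\mathcal A$. So there is a first $l>k$ in $\mathcal A$, and $f_l\le f_{k+1}<\bar f$. For large $k$ we also have $h_l<\bar h$. Then $(\bar h,\bar f)\in Q_l$, a contradiction.

*Criticality.* Suppose that $\liminf_k\chi_k>0$, and let $k$ be large. By G2 and (2.7), $g_k^Td_k\le-\sigma$ for a fixed $\sigma>0$. By G1 and G5, there are constants $a\in(0,1]$ and $C>0$ such that, for $0<\alpha\le a$, the point $x_k+\alpha d_k$ satisfies (2.4) and

$$h(x_k+\alpha d_k)\le h_k-(1-t)\alpha h_k+C\alpha^2.$$

Condition (2.3) persists when $\alpha$ increases, and it implies $\alpha>\alpha_k^{\min}$. This gives the following rule:

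> If $0<\bar\alpha\le a$, and every $\alpha\in[\varsigma\bar\alpha,\bar\alpha]$ satisfies (2.3) and $x_k+\alpha d_k\notin\mathcal F_k$, then $k\notin\mathcal A$ and $\alpha_k\ge\varsigma\bar\alpha$.

For $h_k>0$, take $\bar\alpha=(1-t)h_k/(2C)$. Condition (2.3) holds on this interval because $s_h>1$ and $h_k\to0$. The trial points have strictly smaller $h$ and $f$ than $x_k$, so they lie outside $\mathcal F_k$ by the first paragraph. The rule and Remark 1 show that $\mathcal A$ is finite.

The filter is therefore eventually constant, and $h\ge\delta$ on it for some $\delta>0$. Now apply the rule with a fixed $\bar\alpha\le a$ satisfying $C\bar\alpha^2<\delta/2$. It gives $f_k-f_{k+1}\ge\beta\varsigma\bar\alpha\sigma$ for all large $k$, contrary to G1. $\square$

## 4 Local convergence

As in [13], suppose that $x_k$ converges to a local solution $x^*$ of (1.1).

**Assumptions L.**

- L1. The functions $f$ and $c$ are $C^2$ near $x^*$.
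- L2. There is $M_h>0$ such that restoration is not invoked when $h_k\le M_h$.
- L3. $A(x^*)$ has rank $m$. Let $\lambda^*$ be the multiplier at $x^*$, and let $H=\nabla_{xx}^2\mathcal L(x^*,\lambda^*)$.
- L4. The matrices $W_k$ are bounded and uniformly positive definite on $\ker A_k^T$, and $H$ is positive definite on $\ker A(x^*)^T$.
- L5. $[W_k-\nabla_{xx}^2\mathcal L(x_k,\lambda_{k+1})]d_k=o(\|d_k\|)$.
- L6. $s_k=O(\|r_k\|)$, and in Type I also $\eta_k\to0$.

L1–L5 are the listed assumptions of [13], and L6 records what that paper uses in addition. Its Lemma 4.1 requires $\eta_k=O(\|d_k\|)$, which is stronger than $\eta_k\to0$. Its Lemmas 4.1 and 4.2 treat the error in the step as $O(\|r_k\|)$, which is valid, for instance, when $W_k^{-1}$ is bounded. L6 is automatic for exact solves and, by (2.1) and (2.6), in Type II. Example 5.2 shows that neither part can be deleted.

Write $z_k=x_k-x^*$ and $e_k=\|z_k\|$. Then $e_k>0$, $h_k=O(e_k)$, and Lemma 2.1 applies for large $k$.

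**Lemma 4.1.** Under Assumptions L,

$$z_k+d_k=o(e_k)+O(h_k), \tag{4.1}$$

$$h(x_k+d_k)+\|\hat d_k\|=O(e_k^2)+o(h_k),\qquad h(\hat x_k)=o(e_k^2+h_k). \tag{4.2}$$

If the method is matched and $\eta_k\to0$, then $z_k+d_k=o(e_k)$.

**Proof.** Taylor's formula gives $g_k+A_k\lambda^*=Hz_k+o(e_k)$. Hence $\Pi_kg_k=\Pi_kHz_k+o(e_k)$, and $d_k=O(e_k)$ by (2.7). Multiplying the same formula by $N_k^T$ or $M_k^T$ shows that $\lambda_{k+1}\to\lambda^*$. So L5 yields $(W_k-H)d_k=o(e_k)$.

By Lemma 2.1 and L6, $c_k+A_k^Td_k=o(h_k)$. Also $A_k^Tz_k=c_k+O(e_k^2)$. Therefore

$$A_k^T(z_k+d_k)=o(e_k),\qquad \Pi_kH(z_k+d_k)=\Pi_k(g_k+W_kd_k)+o(e_k).$$

By continuity, $H$ is uniformly positive definite on $\ker A_k^T$ for large $k$, so (2.6) holds with $H$ in place of $W_k$. Together with (2.8), this proves (4.1) and the last assertion.

Next, $c(x_k+d_k)=c_k+A_k^Td_k+O(e_k^2)$ and $\hat d_k=O(h(x_k+d_k))$. Finally, $A_k^T\hat d_k=-c(x_k+d_k)$ and continuity of $A$ give $c(\hat x_k)=o(\|\hat d_k\|)$. This proves (4.2). $\square$

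Choose $K>0$ with $h(x_k+d_k)\le Ke_k^2+o(h_k)$, and define

$$E(x)=2K\|x-x^*\|^2+h(x),\qquad \Delta(x)=f(x)-f(x^*).$$

By Lemma 4.1, the squared distances from $x_k+d_k$ and $\hat x_k$ to $x^*$ are $o(e_k^2)+O(h_k^2)=o(E_k)$. Hence

$$E(x_k+d_k)\le\big(\tfrac12+o(1)\big)E_k,\qquad E(\hat x_k)=o(E_k). \tag{4.3}$$

The next lemma says that a filter block cannot exclude a point of much smaller error.

**Lemma 4.2.** Under Assumptions L, there are a neighborhood $U$ of $x^*$ and $\theta\in(0,1)$ such that $E(y)\ge\theta E_l$ whenever $x_l\in U$ and $y\in U\cap\mathcal G_l$.

**Proof.** With $z=x-x^*$, expansion of $\mathcal L(\cdot,\lambda^*)$ gives

$$\Delta(x)=\tfrac12z^THz+O(h(x))+o(\|z\|^2). \tag{4.4}$$

Since $H$ is positive definite on $\ker A(x^*)^T$, the matrix $H+\rho A(x^*)A(x^*)^T$ is positive definite for large $\rho$. Also $\|A(x^*)^Tz\|^2=h(x)^2+o(\|z\|^2)$. So there are $\mu,C>0$ and a neighborhood $U$ on which

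$$\mu E(x)-Ch(x)\le\Delta(x)\le CE(x). \tag{4.5}$$

For $x_l\in U$ and $y\in U\cap\mathcal G_l$, the two inequalities defining $\mathcal G_l$ give

$$\mu E_l\le\Delta(x_l)+Ch_l\le\Delta(y)+(C+\gamma_f)h_l\le\Big(C+\frac{C+\gamma_f}{1-\gamma_h}\Big)E(y).\qquad\square$$

**Lemma 4.3.** Under Assumptions L, if $k$ is large and (2.3) holds for $\alpha=1$, then $f(\hat x_k)\le f_k+\beta g_k^Td_k$.

**Proof.** Along these iterations $h_k^{s_h}=O(e_k^{s_f})$, so $h_k=o(e_k^2)$ because $s_f>2s_h$. Thus $d_k=-z_k+o(e_k)$ by (4.1). Using $A_k^Td_k=O(h_k)$ and (4.4), we get

$$g_k^Td_k=(g_k+A_k\lambda^*)^Td_k+O(h_k)=-z_k^THz_k+o(E_k)=-2\Delta(x_k)+o(E_k).$$

By (4.3) and (4.5), it follows that

$$f_k+\beta g_k^Td_k-f(\hat x_k)=(1-2\beta)\Delta(x_k)-\Delta(\hat x_k)+o(E_k)\ge\big((1-2\beta)\mu-o(1)\big)E_k.$$

The right side is positive for large $k$. $\square$

**Theorem 4.1.** Under Assumptions L, $x_{k+1}\in\{x_k+d_k,\ \hat x_k\}$ for all large $k$, and $x_k$ converges superlinearly to $x^*$ in the following sense.

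(i) For all six methods, $e_{k+2}=o(e_k)$, and hence $e_k^{1/k}\to0$.

(ii) For matched methods with $\eta_k\to0$, $e_{k+1}=o(e_k)$.

**Proof.** Choose $k_0$ with $x_l\in U$ for all $l\ge k_0$. By Remark 1, $h$ has a positive lower bound on $\mathcal F_{k_0}$. Using L2 and (4.3), choose $k_1\ge k_0$ such that, for all $k\ge k_1$, restoration is not invoked, Lemma 4.3 applies, and

$$\hat x_k\in U\setminus\mathcal F_{k_0},\qquad E(\hat x_k)<\theta E_k,\qquad E(x_k+d_k)<E_k.$$

Call $k$ a *record* if $E_k\le E_l$ for all $l\le k$. Since $0<E_k\to0$, there is a record $k\ge k_1$.

For any such record, $E(\hat x_k)<\theta E_l$ for $k_0\le l\le k$. By Lemma 4.2, $\hat x_k$ lies in none of $\mathcal G_{k_0},\dots,\mathcal G_k$. Thus $\hat x_k\notin\mathcal F_k$, and $\hat x_k$ satisfies (2.5). Together with Lemma 4.3, this makes $\hat x_k$ acceptable for $\alpha=1$. The algorithm therefore selects $x_k+d_k$ or $\hat x_k$. In both cases $E_{k+1}<E_k$, so $k+1$ is a record. By induction, all later steps are full steps.

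Lemma 4.1 now gives

$$e_{k+1}=o(e_k)+O(h_k)=O(e_k),\qquad h_{k+1}=o(e_k).$$

Hence $e_{k+2}=o(e_{k+1})+O(h_{k+1})=o(e_k)$, which is (i). Part (ii) follows from the last assertion of Lemma 4.1 and $\hat d_k=o(e_k)$. $\square$

## 5 Examples

Theorem 4.1 of [13] does not specify its notion of superlinear rate. The first example shows that a one-step Q-rate is false for the family as a whole. Byrd [2] and Yuan [14] found this phenomenon for reduced Hessian methods. The example below also respects the filter and the BFGS update of Algorithm A.

In both examples $x=(\xi,\zeta)\in\mathbb R^2$, $x^*=0$ and $\lambda^*=0$.

**Example 5.1.** Use Type I with $A_k^\dagger=N_k$ and $\eta_k=0$. Let $a_0>0$ be small and $a_{j+1}=a_j^3$. Let $\psi$ be smooth, equal to $1$ near $0$, and supported in the disc of radius $\frac14$ about $0$. Put

$$f(x)=\tfrac12(\xi+\zeta)^2+\tfrac12\zeta^2,\qquad c(x)=\zeta+\sum_{j\ge0}a_j^3\,\psi\big(x/a_j-(1,0)\big).$$

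The terms have disjoint supports and $C^2$ norms $O(a_j)$, so $c$ is $C^2$. Start from $x_0=(a_0,0)$ and $W_0=H=\nabla^2f$.

When $A_k=(0,1)^T$ and $W_k=H$, we have $u_k=(-\xi_k-\zeta_k,0)$ and $d_k=u_k-(0,c_k)$. Full steps therefore give

$$x_{2j}=(a_j,0),\qquad x_{2j+1}=(0,-a_j^3).$$

Indeed, $\nabla c=(0,1)^T$ at every $x_k$ and $x_k+u_k$, so BFGS preserves $W_k=H$. Also $\nabla^2c(x_k)=0$, so L5 holds.

These steps are accepted when $a_0$ is small. For $k\in\{2j,2j+1\}$ we have $h_k=a_j^3<\nu$ and $g_k^Td_k=O(a_j^2)$, so (2.3) fails. All iterates after $x_{2j}$ have $f\le a_j^6<\frac12a_j^2-\gamma_fa_j^3$, so they avoid $\mathcal G_{2j}$. All iterates after $x_{2j+1}$ have $h\le a_j^9<(1-\gamma_h)a_j^3$, so they avoid $\mathcal G_{2j+1}$.

Thus Assumptions L hold, but $e_{2j+2}=e_{2j+1}$ for every $j$.

**Example 5.2.** Use Type I with $c(x)=\zeta$ and $f(x)=\frac12\xi^2+\varphi(\zeta)$, where $\varphi(\zeta)$ is $\zeta^2/2$ or $\zeta^4/4$. Fix $q\in(0,t)$ and a small $b_0>0$.

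At $x_k=(0,b_k)$, with $W_k=\operatorname{diag}(1,w_k)$, choose $\eta_k=qw_k$ and $r_k=(0,qw_kb_k)$. Then $u_k=s_k=(0,qb_k)$ and $x_k+d_k=qx_k$. Condition (2.3) fails because $g_k^Td_k=O(b_k^2)$. Every full step is accepted because $h$ decreases by the factor $q<1-\gamma_h$. So the convergence is only linear. The BFGS update preserves the form of $W_k$, with

$$w_{k+1}=\frac{\varphi'((1+q)b_k)-\varphi'(b_k)}{qb_k}.$$

For $\varphi=\zeta^2/2$ and $w_0=1$, we get $w_k=1$ and $\eta_k=q$. All of Assumptions L hold except $\eta_k\to0$.

For $\varphi=\zeta^4/4$ and $w_0=b_0^2$, we get $0<w_k=O(b_k^2)$, so that even $\eta_k=O(\|d_k\|^2)$. All of Assumptions L hold except $s_k=O(\|r_k\|)$.

## References

[1] P. T. Boggs, J. W. Tolle and P. Wang, On the local convergence of quasi-Newton methods for constrained optimization, *SIAM J. Control Optim.*, 20 (1982) 161–171.

[2] R. H. Byrd, An example of irregular convergence in some constrained optimization methods that use the projected Hessian, *Math. Program.*, 32 (1985) 232–237.

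[3] R. H. Byrd, F. E. Curtis and J. Nocedal, An inexact SQP method for equality constrained optimization, *SIAM J. Optim.*, 19 (2008) 351–369.

[4] C. M. Chin, A local convergence theory of a filter line search method for nonlinear programming, Numerical Optimization Report, Department of Statistics, University of Oxford, 2003.

[5] J. E. Dennis and J. J. Moré, Quasi-Newton methods, motivation and theory, *SIAM Rev.*, 19 (1977) 46–89.

[6] R. Fletcher and S. Leyffer, Nonlinear programming without a penalty function, *Math. Program.*, 91 (2002) 239–269.

[7] R. Fontecilla, Local convergence of secant methods for nonlinear constrained optimization, *SIAM J. Numer. Anal.*, 25 (1988) 692–712.

[8] S.-P. Han and O. L. Mangasarian, Exact penalty functions in nonlinear programming, *Math. Program.*, 17 (1979) 251–269.

[9] C. Shen, S. Leyffer and R. Fletcher, A nonmonotone filter method for nonlinear optimization, *Comput. Optim. Appl.*, 52 (2012) 583–607.

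[10] S. Ulbrich, On the superlinear local convergence of a filter-SQP method, *Math. Program.*, 100 (2004) 217–245.

[11] A. Wächter and L. T. Biegler, Line search filter methods for nonlinear programming: Motivation and global convergence, *SIAM J. Optim.*, 16 (2005) 1–31.

[12] A. Wächter and L. T. Biegler, Line search filter methods for nonlinear programming: Local convergence, *SIAM J. Optim.*, 16 (2005) 32–48.

[13] Z. Wang, L. Cai and D. Zhu, Line search filter inexact secant methods for nonlinear equality constrained optimization. (Numbering refers to the manuscript version.)

[14] Y. Yuan, An only 2-step Q-superlinear convergence example for some algorithms that use reduced Hessian approximations, *Math. Program.*, 32 (1985) 224–231.
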